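# A Simple Proof that Unweighted Edge Connectivity Can Be Approximated Within 1.85

Claude

*Autonomous unpublished manuscript*

## Abstract

A theorem of Khuller and Raghavachari states that, for every k, a smallest k-edge-connected spanning subgraph of an unweighted graph can be approximated in polynomial time within a factor (3 + ln 2)/2 < 1.85. A short proof from first principles is given. It allows parallel edges and covers both odd and even k.

1. An algorithm that contracts arbitrary cycles and then repairs arbitrary small cuts is shown to have ratio at most 11/6 < (3 + ln 2)/2. The analysis rests on one counting inequality. It uses no depth-first search, matchings, laminar families or linear programming.

2. The same inequality shows that the original algorithm of Khuller and Raghavachari has ratio at most 5/3. For even k it recovers a sharper bound due to Gabow.

## 1 Introduction

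A network remains connected after any k − 1 link failures exactly when its graph is k-edge-connected. Given such a graph, we wish to keep as few edges as possible without losing this property. The problem is NP-hard already for k = 2, where an n-vertex graph has a solution with n edges only if it is Hamiltonian.

A factor of 2 is easy to obtain. Every solution has at least kn/2 edges, and k maximal forests, removed one after another, form a solution [1, 11]. The main theorem of Khuller and Raghavachari [7, Theorem 3.8] replaced 2 by a smaller constant valid for all k. That theorem is the subject of this note. The results of [7] on weighted vertex connectivity are independent of it and are not treated here.

### 1.1 Our results

**Earlier proofs.** Khuller and Vishkin [9] obtained the ratio 3/2 for k = 2 by depth-first search. The algorithm of [7] applies their method in phases, gaining two units of connectivity in each. Its proof has three parts:

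- Three lemmas on maximal forests establish feasibility.
- The ancestor relation in the search forest yields a family of disjoint cuts.
- A harmonic sum combines the lower bounds from the different phases. This computation is omitted for odd k.

Later work aimed at better ratios. Fernandes [3] reported 1.75 for the same algorithm. Gabow [4] proved 1 + (1 − 1/k)^{k/2} for even k, using a laminar family to account for edges chosen in earlier phases. For graphs without parallel edges, Cheriyan and Thurimella [2] obtained 1 + 2/(k + 1) from a b-matching algorithm and an extremal theorem, whose proof was shortened by Kotlov and Cheriyan [10]. Gabow, Goemans, Tardos and Williamson [5] obtained 1 + 2/k by rounding extreme points of a linear program.

**The present proof.** Our aim is a simpler proof, and we do not improve the best known ratio. We keep the phases of [7] but change what a phase does, so that none of the three parts above is needed:

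- Feasibility is the stopping condition of a loop.
- The cuts are disjoint, outside the edges already chosen, because they correspond to different classes of parallel edges.
- One quantity shrinks by a fixed factor in every phase, whatever the parity of k.

The result is the ratio 11/6 for all k (Theorem 3.5). The whole proof is in Sections 2 and 3.1–3.3, and it quotes no theorem except that a minimum cut can be found in polynomial time.

Two supplements complete the comparison with [7]. Section 3.4 matches its O(k²n²) running time on simple graphs. Section 4 proves its Theorem 3.8 for the very algorithm stated there.

**Sources.** Contracting cycles of length at least three until a tree-like graph remains is an idea of Khuller, Raghavachari and Young [8], who used it to get the ratio 7/4 for strong connectivity. Raising the connectivity by two, and bounding the optimum by cuts that are disjoint outside the current solution, come from [7]. The idea of also counting the edges of earlier phases is in [4]. We have not compared our argument with the full texts of [3] and [4]. Since Lemma 3.4 reproduces Gabow's bound, an equivalent inequality may well be implicit in his analysis. Our contribution is the direct proof of that lemma and its combination with cycle contraction.

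## 2 Preliminaries

Throughout, G = (V, E) is a k-edge-connected undirected graph with n ≥ 2 vertices. Parallel edges are allowed and are listed individually in the input. A set of edges is identified with the spanning subgraph it forms.

A *cut* is the set of all edges of G between the two sides of a partition of V into two nonempty sets. A set S ⊆ E is *λ-edge-connected* if every cut contains at least λ edges of S. A cycle meets every cut in an even number of edges.

Let opt be the minimum size of a k-edge-connected subset of E. Counting degrees gives

$$\mathrm{opt}\ \ge\ kn/2. \tag{1}$$

A cycle is *long* if it has at least three vertices. To *contract* it is to merge its vertices into one, discarding loops and keeping parallel edges. A *bundle* is the set of all edges joining two given adjacent vertices. In a graph without long cycles, any set with at most one edge from each bundle is a forest.

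## 3 Unweighted Case by Cycle Contraction

### 3.1 The algorithm

If k is even, start with S = ∅ and λ = 0. If k is odd, start with a spanning tree S and λ = 1. Run the following phase ⌊k/2⌋ times, each time beginning with H = ∅, and then output S.

1. Take the graph (V, E − S). While it has a long cycle, put the edges of such a cycle into H and contract it.
2. Put into H one edge from each bundle of the contracted graph.
3. Call a cut of G *deficient* if it contains at most λ + 1 edges of S ∪ H. While there is a deficient cut, choose one and put into H one of its edges outside S ∪ H.
4. Replace S by S ∪ H and λ by λ + 2.

All choices are arbitrary. From now on, "bundle" refers to the bundles of Step 2.

### 3.2 Proof of correctness

**Proposition 3.1** *The set S is λ-edge-connected initially and after every phase. In particular, the output is k-edge-connected.*

*Proof:* The initial claim is clear. During a phase every cut has at least k ≥ λ + 2 edges, so Step 3 always finds an edge to add. It stops only when S ∪ H is (λ + 2)-edge-connected. ∎

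### 3.3 Performance analysis

Fix a phase, and let t be the number of cuts chosen in Step 3.

**Lemma 3.2** *At any time after Step 2, a deficient cut consists of exactly λ edges of S and one bundle, and exactly one edge of that bundle is in H.*

*Proof:* A deficient cut C has at least λ edges of S, so it has at most one edge of H. Step 1 therefore never merged vertices from opposite sides of C, since the first cycle to do so would have put two edges of C into H. Hence C − S is a union of bundles. There is at least one of these because |C| ≥ k > λ, and at most one because every bundle has an edge in H. So C has exactly one edge of H, which leaves exactly λ edges of S. ∎

Thus each round of Step 3 gives some bundle its second edge in H, and the t chosen cuts contain t different bundles.

**Lemma 3.3** *At the end of the phase, H is a union of two forests, and*

$$|H|\ \le\ 2(n-1)-\tfrac12\,(n-1-t).$$

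*Proof:* Suppose Step 1 leaves q vertices. There are at most q − 1 bundles, so t ≤ q − 1. Contracting a cycle of length ℓ ≥ 3 removes ℓ − 1 vertices and uses ℓ ≤ (3/2)(ℓ − 1) edges. Therefore

$$|H|\ \le\ \tfrac32(n-q)+(q-1)+t\ \le\ \tfrac32(n-1)+\tfrac12 t,$$

which is the stated bound.

Color red the edges from Step 3 and one edge of each contracted cycle, and color the rest of H blue. In the contracted graph each color has at most one edge per bundle, so it is a forest. It stays a forest as the contractions are undone, because each replaces a vertex by a proper part of a cycle in that color. ∎

We measure progress by

$$\Delta\ =\ |S|+(k-\lambda)(n-1)-\mathrm{opt}.$$

This is the amount by which we would exceed the optimum if each missing unit of connectivity cost n − 1 edges. Lemma 3.3 says that Δ drops substantially unless t is close to n − 1. The next lemma says that in this case Δ is already small.

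**Lemma 3.4** *Let S ⊆ E be a union of λ < k forests. Let C₁, …, C_t be cuts, each containing exactly λ edges of S, such that the sets C_i − S are pairwise disjoint. Then Δ ≤ k(n − 1 − t).*

*Proof:* Let D be the union of the cuts. We count the edges of S inside and outside D.

Let O be an optimal solution. It has at least k edges in C_i, while S has exactly λ. Hence

$$|C_i\cap(O-S)|\ \ge\ k-\lambda+|C_i\cap(S-O)|.$$

The sets on the left are disjoint, so summing over i gives |O − S| ≥ (k − λ)t + |D ∩ (S − O)|. Adding |O ∩ S| ≥ |D ∩ S ∩ O|, we obtain

$$|S\cap D|\ \le\ \mathrm{opt}-(k-\lambda)\,t. \tag{2}$$

Now delete C₁, …, C_t from G in turn. Each C_i has an edge outside S, and this edge lies in no other C_j. Its ends are adjacent before C_i is deleted and are disconnected afterwards. So G − D has at least t + 1 components, and a forest in G − D has at most n − 1 − t edges. Thus

$$|S-D|\ \le\ \lambda\,(n-1-t). \tag{3}$$

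Adding (2) and (3) gives Δ ≤ (k − λ)(n − 1 − t) + λ(n − 1 − t). ∎

**Theorem 3.5** *For every k ≥ 1, the algorithm finds in polynomial time a k-edge-connected spanning subgraph with at most (11/6)·opt edges. For k ≥ 2 its ratio is at most*

$$1+\Bigl(1-\frac1{2k}\Bigr)^{\lfloor k/2\rfloor}\ \le\ \frac{11}{6}\ <\ \frac{3+\ln 2}{2}.$$

*Proof:* A phase needs at most n contractions and n minimum cut computations, so the time is polynomial. For k = 1 the spanning tree is optimal. Let k ≥ 2 and h = ⌊k/2⌋.

Initially Δ = k(n − 1) − opt ≤ opt, by (1). At the start of each phase S is a union of λ forests, by Lemma 3.3 and induction. By Lemma 3.2, the cuts chosen in the phase satisfy the hypotheses of Lemma 3.4. The phase therefore lowers Δ by

$$2(n-1)-|H|\ \ge\ \frac{n-1-t}{2}\ \ge\ \frac{\Delta}{2k}.$$

After h phases we have λ = k, and so

$$|S|-\mathrm{opt}\ =\ \Delta\ \le\ \Bigl(1-\frac1{2k}\Bigr)^{h}\,\mathrm{opt}.$$

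Finally, 2k − 1 ≤ 4h + 1 ≤ 5h, which gives

$$\Bigl(1-\frac1{2k}\Bigr)^{-h}=\Bigl(1+\frac1{2k-1}\Bigr)^{h}\ \ge\ 1+\frac{h}{2k-1}\ \ge\ \frac65 .\qquad ∎$$

**Remark:** The bound is 1.75 for k = 2, less than 1.766 for k = 4, and 1.81 for k = 5. As k grows it tends to 1 + e^{−1/4} < 1.779.

### 3.4 Running time

For a simple graph G, the algorithm can be implemented in O(k²n²) time with the subroutine used in [7]. This is the algorithm of Karzanov and Timofeev [6]. For an n-vertex graph of edge connectivity c ≥ 1, it computes a representation of all minimum cuts in O(cn²) time. One can then test in constant time whether a minimum cut separates two given vertices.

In Step 1, keep one representative edge for each adjacent pair of vertices, in a list indexed by an adjacency matrix. Any n representatives contain a long cycle. So O(n) time suffices to find a long cycle or to see that there is none. Merging two vertices also takes O(n) time. Steps 1 and 2 therefore take O(n²) time.

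By Lemma 3.2, S ∪ H is (λ + 1)-edge-connected after Step 2, and a deficient cut is repaired exactly when its bundle gets a second edge. So Step 3 adds a second edge to precisely those bundles whose first edge lies in a deficient cut at the end of Step 2. One call to the subroutine on S ∪ H identifies them all. This graph has fewer than kn edges, so c < 2k and the call takes O(kn²) time. Summing over the ⌊k/2⌋ phases gives O(k²n²).

## 4 Unweighted Case by Depth-First Search

This section is not needed for Theorem 3.5. It applies Lemma 3.4 to the algorithm of [7], which we first recall.

That algorithm starts with S = ∅ and λ = 0 and runs ⌊k/2⌋ phases. In each phase, H begins as a depth-first spanning forest F of (V, E − S). Every other edge of E − S is a back edge, joining a vertex to an ancestor, and it *covers* the edges of F between its ends. The edges of F are visited in post-order. If the visited edge e lies in a deficient cut, a back edge that covers e and reaches nearest to the root is put into H. The phase ends as in Step 4. For odd k, a maximal forest of E − S is added after the last phase.

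The following lemma collects facts from [7]. We prove it so that the note is self-contained.

**Lemma 4.1** *Suppose S is λ-edge-connected, λ ≤ k − 2, and the phase adds t back edges. Then S ∪ H is (λ + 2)-edge-connected and H is a union of two forests. The t cuts that prompted the additions each contain exactly λ edges of S, and they are pairwise disjoint outside S.*

*Proof:* A deficient cut C contains an edge of E − S, and hence an edge e of F. So it has exactly λ edges of S, and e is its only edge in H. Since cycles meet C evenly, C − S consists of e and the back edges covering e. There is at least one such back edge, as |C| ≥ λ + 2. Hence C is no longer deficient once e has been visited, which proves the connectivity claim.

Each added back edge lies in a cut containing no earlier one, so the added back edges form a forest.

Suppose the cuts used at e and at a later edge e′ share an edge g outside S. Then g covers both, and by post-order e′ lies above e. The edge added for e reaches at least as high as g, so it covers e′ too. The cut used at e′ then already had two edges of H, a contradiction. ∎

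**Theorem 4.2** *The algorithm of [7] is optimal for k = 1. For k ≥ 2 it returns a k-edge-connected spanning subgraph, with ratio at most*

$$1+\Bigl(1-\frac1k\Bigr)^{\lfloor k/2\rfloor}\ \le\ \frac53\ <\ \frac{3+\ln 2}{2}.$$

*Proof:* For k = 1 the output is a spanning tree. Let k ≥ 2 and h = ⌊k/2⌋. Initially Δ ≤ opt. A phase adds at most n − 1 + t edges, so by Lemmas 4.1 and 3.4 it lowers Δ by at least n − 1 − t ≥ Δ/k.

For odd k, the final forest meets every cut that has only k − 1 edges of S. It therefore raises λ to k, and since it has at most n − 1 edges it does not increase Δ.

Hence the output satisfies |S| − opt ≤ (1 − 1/k)^h · opt. Finally, (1 − 1/k)^{−h} ≥ 1 + h/(k − 1) ≥ 3/2. ∎

## 5 Conclusions

A ratio below 1.85 for every k follows from contracting long cycles and counting the chosen edges inside and outside a family of cuts. The argument suggests two questions.

1. Khuller, Raghavachari and Young [8] also use cycle contraction to analyze a local search that exchanges two edges for one. Can Lemma 3.4 be used to bound the ratio of that local search by a constant below 2 for all k?

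2. Is there an equally short combinatorial proof of a ratio 1 + O(1/k) when parallel edges are allowed? Such a ratio is obtained by linear programming in [5].
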